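\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\setlist[enumerate,1]{label=(\arabic*)}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\operatorname{\mathbb{P}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\mincut}{\operatorname{mincut}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\one}{\mathbf{1}}

\title{\bf\Large Explicitly Maintaining a Tree Cut Sparsifier of a Capacitated Graph\\
Requires Overhead $2^{\Omega(\sqrt{\log n})}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

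\begin{document}
\maketitle

\begin{abstract}
A \emph{tree cut sparsifier} of \emph{quality $\alpha$} replaces a capacitated graph by a tree that preserves the minimum cut between any two node sets up to a factor of $\alpha$.
It is the counterpart for cuts of a metric tree embedding.
For a fixed graph, both kinds of trees can be computed with polylogarithmic loss and near-linear work.
If edges are inserted and deleted, the best algorithms for capacitated graphs lose factors of $n^{o(1)}$ in quality and update time, and so does the minimum-cost flow algorithm built on them.

In this paper, we prove that such a loss is unavoidable if the tree is maintained explicitly.
There are instances with at most $n$ nodes and updates, and with capacities at most $n$, on which changing $R \le 2^{\sqrt{\log n}}$ tree edges per update forces $\alpha \in 2^{\Omega(\sqrt{\log n})}$.
Polylogarithmic quality requires $R \in n^{\Omega(1/\log\log n)}$.
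These bounds are unconditional.
They allow amortization, randomization, Steiner nodes, and advance knowledge of all updates, and they hold even if the tree only has to exhibit an approximately minimum cut between two fixed nodes.
For this last task, with the updates known in advance, the exponent $\sqrt{\log n}$ is optimal up to a factor of $O(\sqrt{\log\log n})$.

Our main tool is a flow that violates conservation in a way that no slowly changing tree can detect.
The same tool yields the same lower bounds for explicitly maintained metric tree embeddings of unweighted graphs, where $\alpha$ bounds the expected stretch of every edge.
\end{abstract}

\section{Introduction}

Many optimization problems on graphs become easy once the graph $G=(V,E)$ is replaced by a tree $T$ whose node set contains $V$.
Two such replacements are standard.
A \emph{metric tree embedding} of expected stretch $\alpha$ is a random tree that never shortens a distance and stretches each distance by at most $\alpha$ in expectation; $\alpha \in O(\log n)$ is always possible~\cite{frt}.
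A \emph{tree cut sparsifier} of quality $\alpha$ is a capacitated tree that satisfies, for all disjoint $A,B \subseteq V$,
\begin{equation}\label{eq:sparsifier}
	\mincut(A,B,G) \le \mincut(A,B,T) \le \alpha \mincut(A,B,G);
\end{equation}
polylogarithmic quality is always possible~\cite{r02}.
R\"acke's duality between distances and capacities links the two notions~\cite{r08}.

A tree is useful to the extent that it is cheap to obtain.
Friedrichs and Lenzen~\cite{fl}, whose work is our starting point, sample an embedding of stretch $O(\log n)$ with polylogarithmic depth and $\tilde O(m^{1+\varepsilon})$ work, where $m=|E|$.
The factor $m^\varepsilon$ has since been removed~\cite{kpr}, and tree cut sparsifiers of polylogarithmic quality can be computed in near-linear time as well~\cite{rst,peng}.
Friedrichs and Lenzen also point out that the tree can be prepared ahead of its use.
This raises the question of how much of the tree can be kept when the graph changes.

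Here the known bounds are much weaker.
Van den Brand et~al.~\cite{bck} maintain a tree cut sparsifier of a capacitated graph with quality and amortized update time $\exp(O(\log^{3/4} m \log\log m))$.
This sparsifier is the main data structure of their minimum-cost flow algorithm, whose running time has an overhead of the same form.
A dynamic tree of polylogarithmic quality and update time is therefore a natural target on the way to near-linear time.
We show that it does not exist.

\paragraph*{Our Contribution}

We bound the \emph{recourse} $R$, the amortized number of tree edges that are inserted or deleted per update.
It is a lower bound on the update time of any algorithm that stores the tree explicitly.
Let $n$ bound the number of nodes plus the number of updates, let $2 \le R \le n^{1/40}$, and abbreviate
\begin{equation}\label{eq:kappa}
	\kappa := \min\left\{ \sqrt{\log n},\ \frac{\log n}{\log R} \right\}.
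\end{equation}
Below, $c>0$ is an absolute constant.
\begin{itemize}
\item
	Our main result, in Section~\ref{sec:cuts}, is that a tree cut sparsifier with recourse $R$ has quality at least $c\,2^{c\kappa}$ on some instance with capacities at most $n$.
	In particular, the \emph{overhead} $\max\{\alpha,R\}$ is $2^{\Omega(\sqrt{\log n})}$.
	The algorithm may be randomized, know all updates in advance, use any number of Steiner nodes, and change the capacities of tree edges for free.

\item
	The bound applies to a much easier task.
	Fix two nodes $s$ and $t$.
	The algorithm may keep $R$ trees, and it suffices that an approximately minimum $s$-$t$-cut can be obtained from one of them by removing $R$ edges.
	This includes approximate Gomory--Hu cut trees and trees drawn from a R\"acke distribution.

\item
	Section~\ref{sec:distances} proves the bound $c\,2^{c\kappa}$ for the expected stretch of metric tree embeddings, in the same model and on unweighted graphs.

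\item
	Section~\ref{sec:insertions} extends both results to online algorithms that handle only insertions, provided that $R$ bounds the recourse of each single insertion.

\item
	Section~\ref{sec:upper} shows that overhead $2^{O(\sqrt{\log n\log\log n})}$ suffices for exhibiting one $s$-$t$-cut if the updates are known in advance.
	Hence, in the generality in which we prove it, the main result is tight up to a factor of $O(\sqrt{\log\log n})$ in the exponent.
\end{itemize}
The results have three restrictions.
They concern explicitly maintained trees, so they are not lower bounds for flow algorithms or for data structures that only report values.
The bound for cuts uses large capacities and does not cover unit-capacity graphs.
The bound for distances concerns the expected stretch of the worst edge and does not cover average stretch.

\paragraph*{Our Approach}

If a tree undergoes few changes during some period, its nodes fall into a few parts such that every cut read off the tree in this period is a union of parts.
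We want a graph in which all such cuts are bad.

A constant factor is easy to get.
Take a small set of \emph{ports} and a much larger set of \emph{inner nodes,} each of which is adjacent to three ports.
Tie every port to $s$ or to $t$ by an edge of large capacity.
A minimum $s$-$t$-cut places each inner node with the majority of its ports, which costs $3/4$ per inner node if the ports are tied at random.
Reassigning all ports takes few updates, but it changes the majorities beyond what the tree can follow.
The tree can do little better than to let each inner node follow one fixed port, at an average cost of $1$.
This loses a factor of $4/3$.

It is natural to replace each edge by a copy of this gadget, to repeat this $k$ times, and to hope for a loss of $(4/3)^k$.
A copy-by-copy analysis fails, however.
There are few parts per copy, but a part may contain nodes of many copies, so every single copy may be split into singletons.
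Moreover, the algorithm chooses which copies its cut passes through.

\paragraph*{Pseudo-Flows}

We avoid both problems by fixing a dual certificate before we see the tree.
In the gadget, we send one unit of flow per inner node from $s$ to $t$.
This exceeds the minimum cut, so conservation must fail.
We arrange for the excess at each inner node to be the \emph{parity} of its three ports.
Over time, the parities of different triples are almost uncorrelated, whether or not they belong to the same copy.
They therefore cancel within every large part, and a cut that is a union of few parts has to pay for the flow as if it were genuine.
As the certificate is linear, it composes across levels.
Finally, we switch the outer levels more often than the inner ones, so that all levels cause equally many updates and amortization does not help.

\subsection{Related Work}

\paragraph*{Dynamic Trees for Cuts}

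Goranci, R\"acke, Saranurak, and Tan~\cite{grst} maintain tree sparsifiers of unit-capacity graphs with subpolynomial quality and update time.
Van den Brand et~al.~\cite{bck} extend this to polynomially bounded capacities, which is the setting of our main result.
Other trade-offs follow from vertex sparsifiers~\cite{cgh} and from hierarchies of $j$-trees~\cite{ghk}.
We are not aware of a published lower bound for dynamic tree cut sparsifiers beyond the logarithmic one that holds for static graphs.

\paragraph*{Dynamic Trees for Distances}

For polynomially bounded weights and any integer $i \ge 2$, Forster, Goranci, and Henzinger~\cite{fgh} maintain an embedding of expected stretch $(\log n)^{O(i)}$ with update time $m^{1/i+o(1)}(\log n)^{O(i)}$.
Section~\ref{sec:distances} shows that the stretch has to grow exponentially in $i$.
Lower bounds are known for other kinds of output, namely for explicit coordinates in $\ell_p$~\cite{bhk} and for embeddings of changing point sets in which distances may only decrease~\cite{ch}.
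They do not apply here, because one change to a tree can move an arbitrarily large subtree.

\paragraph*{Techniques}

A single level of our construction is a lower bound for cut sparsifiers that are obtained by contraction.
Chen and Tan~\cite{ct} prove bounds of this kind for quasi-bipartite graphs, the class to which our gadgets belong; see~\cite{cty} for flow sparsifiers.
Recursive edge replacement is a standard source of embedding lower bounds~\cite{gnrs}, and updates on geometrically spaced time scales go back to Fredman and Saks~\cite{fs}.
The signs in Section~\ref{sec:cuts} form a small-bias sample space~\cite{nn}, and Section~\ref{sec:distances} uses a standard incompressibility argument.
Our contribution is the pseudo-flow that lets the losses of all levels multiply.

\subsection{Notation and Preliminaries}

Graphs are undirected, logarithms are to base $2$, and $[a] := \{0,\dots,a-1\}$.
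For $S \subseteq V$, we denote by $\capa(S,G)$ the total capacity of the edges with exactly one endpoint in $S$; these edges are \emph{cut} by $S$.
We let $\mincut(A,B,G)$ be the minimum of $\capa(S,G)$ over $A \subseteq S \subseteq V \setminus B$.
An \emph{$s$-$t$-cut} is a set $S$ with $s \in S$ and $t \notin S$.

A \emph{tree on $V$} is a finite tree whose node set contains $V$.
Removing an edge splits $V$ into the two \emph{sides} of that edge.
More generally, $S \subseteq V$ is \emph{$b$-simple} in $T$ if the nodes of $T$ can be colored red and blue such that at most $b$ edges are bichromatic and $S$ is the set of red nodes of $V$.
Sides of edges are $1$-simple.

\paragraph*{Model of Computation}

An \emph{instance} consists of a node set $V$ and a sequence of edge insertions and deletions that starts from the empty graph.
Its \emph{size} is $|V|$ plus the number of updates.
The number of \emph{changes} in a sequence of trees $T_0,T_1,\dots$ is $\sum_\tau |E(T_\tau) \mathbin{\triangle} E(T_{\tau+1})|$, where weights and capacities are ignored.
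An algorithm has \emph{recourse $R$} on an instance if the expected number of changes to its output is at most $R$ times the size of the instance.
Unless stated otherwise, it is \emph{offline,} i.e., knows the instance in advance, and its computation is unrestricted.

Our lower bounds inspect the output only at designated \emph{checkpoints,} at which the graph is connected and the output has to be a tree on $V$.
Ignoring the outputs in between can only decrease the number of changes.

\paragraph*{Probability}

We use Hoeffding's inequality: if $x_1,x_2,\dots$ are finitely many independent uniform signs, $c_1,c_2,\dots$ are reals, and $\theta>0$, then
\begin{equation}\label{eq:hoeffding}
	\Prob\Big[ \sum_i c_i x_i > \theta \Big] \le \exp\Big( -\frac{\theta^2}{2\sum_i c_i^2} \Big).
\end{equation}

\paragraph*{Parameters}

Our instances depend on a recourse bound $r$ and a number of levels $k$.
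We call integers $(r,k)$ \emph{admissible} if $r$ exceeds a sufficiently large absolute constant and $1 \le k \le \log_3 r$.

\begin{observation}\label{obs:parameters}
	For all sufficiently large $n$ and $2 \le R \le n^{1/40}$, there are admissible $(r,k)$ with $r \ge R$, $r^{35k} \le n$, and $k \ge \kappa/71$.
\end{observation}

\begin{proof}
	Let $r := \lceil \max\{R, 2^{\sqrt{\log n}}\} \rceil$ and $k := \lfloor \log n/(35\log r) \rfloor$.
	For large $n$ we have $k \ge 1$, and hence $k \ge \log n/(70 \log r) \ge \kappa/71$.
	Furthermore, $k \le \sqrt{\log n}/35 \le \log_3 r$.
\end{proof}

\section{Switching Networks}\label{sec:networks}

Both lower bounds use the same recursive construction and differ only in the gadget.
In this section, we describe the construction and derive the inequality on which both proofs rest.
Fix positive integers $k$, $M$, $Q$, $N \ge 2$, and $\lambda \ge 2$ such that $M$ divides $N$.

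\subsection{Gadgets and Blocks}

A gadget has $M$ settings.
Each setting says which ports are tied to which terminal, and it comes with a flow that need not be conserved at the inner nodes.

\begin{definition}[Gadget]\label{def:gadget}
	A \emph{gadget} is a connected bipartite graph with $N$ edges and at most $N$ nodes, whose two classes are called \emph{ports} and \emph{inner nodes.}
	For each \emph{setting} $i \in [M]$, it specifies
	\begin{enumerate}
	\item
		disjoint non-empty sets $P_i^+$ and $P_i^-$ of ports with $|P_i^+|+|P_i^-| \le \lambda$, and
	\item
		a \emph{pseudo-flow} $f_i(a,w) \in [-1,1]$ on each edge between a port $a$ and an inner node $w$.
	\end{enumerate}
	With $\out_i(a) := \sum_w f_i(a,w)$, we require that $\out_i$ sums to $Q$ over $P_i^+$, sums to $-Q$ over $P_i^-$, and vanishes on all other ports.
	The \emph{defect} of an inner node $w$ is $\delta_i(w) := \sum_a f_i(a,w)$.
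\end{definition}

\begin{definition}[Block]
	Every \emph{block} $g$ has two \emph{terminals} $s_g$ and $t_g$.
	A block of level $0$ is a single \emph{base edge} $\{s_g,t_g\}$.
	A block of level $j \ge 1$ consists of its terminals and a fresh gadget, in which each edge between a port $a$ and an inner node $w$ is replaced by a block $g'$ of level $j-1$ with $s_{g'}=a$ and $t_{g'}=w$.
	The \emph{links} of $g$ in setting $i$ are the edges from $s_g$ to all ports in $P_i^+$ and from $t_g$ to all ports in $P_i^-$.
\end{definition}

Different blocks may use different gadgets.
A \emph{switching network} is a block of level $k$; we call its node set $V$ and its terminals $s$ and $t$.
It contains $n_j := N^{k-j}$ blocks of level $j$.
We denote by $X_j$ the set of all inner nodes of the gadgets of level $j$.

\subsection{The Update Schedule}

Switching all blocks of level $j$ takes a number of updates proportional to $n_j$, so we do it once every $n_j$ steps.
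At checkpoint $\tau \in [N^k]$, all blocks of level $j \in \{1,\dots,k\}$ are in setting
\begin{equation}
	i_j(\tau) := \lfloor \tau/n_j \rfloor \bmod M.
\end{equation}
The graph $G_\tau$ consists of all base edges and the links of all blocks in their current settings.
The instance builds $G_0$ and then moves through $G_1,G_2,\dots$ by exchanging links.

\begin{lemma}\label{lem:size}
	Every $G_\tau$ is connected, and the instance has size at most $U := 4\lambda k N^k$.
\end{lemma}

\begin{proof}
	Gadgets are connected and both terminals have a link, so every block is connected by induction.
	There are at most $2+\sum_{j=1}^k N n_j \le 2+2N^k$ nodes, and there are $N^k$ base edges.
	The links of level $j$ are inserted at most $N^j$ times and deleted at most as often, at a cost of at most $\lambda n_j$ updates each time.
	The size is thus at most $2+3N^k+2\lambda kN^k \le U$.
\end{proof}

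A \emph{phase of level $j$} is an interval of $Mn_j$ checkpoints that starts at a multiple of $Mn_j$.
The phases of level $j$ partition $[N^k]$.

\begin{observation}\label{obs:phase}
	All phases of level $j$ run through the same sequence of settings $(i_j,\dots,i_k)$.
	If $\tau$ is uniform in such a phase, then $i_j(\tau),\dots,i_k(\tau)$ are independent and uniform in $[M]$.
\end{observation}

\begin{proof}
	Write $\tau = (aM+i)n_j+\tau'$, where $a$ is fixed by the phase, $i \in [M]$, and $\tau' \in [N^{k-j}]$.
	Then $i_j(\tau)=i$.
	Since $M$ divides $N$, the settings of the higher levels are the base-$N$ digits of $\tau'$ modulo $M$.
\end{proof}

\subsection{Composing Pseudo-Flows}

We push one unit of pseudo-flow through the network.
The outermost block has \emph{multiplier} $1$.
If $g'$ replaces the edge $\{a,w\}$ in a block $g$ of level $j$, its multiplier at checkpoint $\tau$ is
\begin{equation}\label{eq:multiplier}
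	\mu_\tau(g') := \mu_\tau(g)\, f_{i_j(\tau)}(a,w)/Q.
\end{equation}
Thus, the multiplier of a block of level $j$ depends only on $i_{j+1}(\tau),\dots,i_k(\tau)$ and has absolute value at most $Q^{-(k-j)}$.

The \emph{load} of a base edge $e$ is $\load_\tau(e) := |\mu_\tau(e)|$.
The load of the link at port $a$ of a block $g$ of level $j$ is $|\mu_\tau(g) \out_{i_j(\tau)}(a)|/Q$.
For $w \in X_j$, let $g(w)$ be the block of level $j$ whose gadget contains $w$.
The \emph{leak} of level $j$ into $S \subseteq V$ is
\begin{equation}\label{eq:leak}
	L_j(\tau,S) := \frac1Q \sum_{w \in S \cap X_j} \mu_\tau(g(w))\, \delta_{i_j(\tau)}(w).
\end{equation}
The unit that leaves $s$ either crosses a given cut or leaks before it gets there.

\begin{lemma}\label{lem:flow}
	For every checkpoint $\tau$ and every $s$-$t$-cut $S$,
	\begin{equation}\label{eq:flow}
		1 \le \sum_{e \in E(G_\tau) \text{ cut by } S} \load_\tau(e) + \sum_{j=1}^k L_j(\tau,S).
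	\end{equation}
\end{lemma}

\begin{proof}
	Let $\varphi$ be the indicator function of $S$ and $\nabla(g) := \varphi(s_g)-\varphi(t_g)$.
	Consider a block $g$ of level $j \ge 1$ and let $i := i_j(\tau)$.
	For a linked port $a$, let $\bar a$ be the terminal it is linked to.
	By Definition~\ref{def:gadget}, $Q\nabla(g) = \sum_{a \text{ linked}} \out_i(a)\varphi(\bar a)$, and therefore
	\begin{equation}
		Q\nabla(g) = \sum_{a \text{ linked}} \out_i(a)\big(\varphi(\bar a)-\varphi(a)\big)
		+ \sum_{\{a,w\}} f_i(a,w)\big(\varphi(a)-\varphi(w)\big)
		+ \sum_w \delta_i(w)\varphi(w).
	\end{equation}
	Multiply this by $\mu_\tau(g)/Q$.
	By~\eqref{eq:multiplier}, the middle sum becomes $\sum_{g'} \mu_\tau(g')\nabla(g')$, where $g'$ ranges over the blocks of level $j-1$ in $g$.
	Summing over all blocks of levels $1,\dots,k$ hence telescopes.
	On the left, $\varphi(s)-\varphi(t)=1$ remains.
	On the right, there remain the leaks and one term for each link and each base edge.
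	Such a term vanishes unless the edge is cut, and it is at most the load of the edge.
\end{proof}

It remains to find gadgets for which the leaks are small whenever $S$ comes from a slowly changing tree.

\section{Tree Cut Sparsifiers}\label{sec:cuts}

In this section, we prove our main result.
Fix admissible $(r,k)$ and set
\begin{equation}
	p := r^8, \qquad M := r^9, \qquad Q := 8p^3, \qquad N := 3Q, \qquad \lambda := 6p.
\end{equation}
Then $M$ divides $N = 24r^{24}$, and $U = 24pkN^k \le r^{35k}$.
Base edges have capacity $1$ and links have capacity $Q^k$.

\subsection{The Majority Gadget}

The ports are the triples $(h,a,b)$ with \emph{group} $h \in \{1,2,3\}$, $a \in [p]$, and $b \in \{\pm1\}$.
For each choice of one port from each group, there is an inner node adjacent to these three ports.
This is a connected graph with $Q$ inner nodes and $N$ edges.
The \emph{label} of the inner node with ports $(h,a_h,b_h)$ consists of its block and $(a_1,a_2,a_3)$, so each label is shared by eight nodes.

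Each block has its own signs $x_i(h,a) \in \{\pm1\}$ for $i \in [M]$, which we choose in Lemma~\ref{lem:bias}.
In setting $i$, the port $(h,a,b)$ has \emph{polarity} $b\,x_i(h,a)$, and $P_i^\pm$ are the ports of polarity $\pm1$.
If the ports of an inner node $w$ have polarities $y_1,y_2,y_3$, the pseudo-flow from its $h$-th port is $-y_h/3$ if $y_1=y_2=y_3$, and $y_h$ otherwise.
The eight nodes of a label realize each of the eight polarity patterns once.
Up to order, these are as follows.
\begin{center}
\begin{tabular}{cccccc}
	polarities & nodes & pseudo-flows & sent by $P_i^+$ & sent by $P_i^-$ & defect \\ \hline
	$+++$ & $1$ & $-\frac13,-\frac13,-\frac13$ & $-1$ & $0$ & $-1$ \\
	$++-$ & $3$ & $1,1,-1$ & $2$ & $-1$ & $1$ \\
	$+--$ & $3$ & $1,-1,-1$ & $1$ & $-2$ & $-1$ \\
	$---$ & $1$ & $\frac13,\frac13,\frac13$ & $0$ & $1$ & $1$
\end{tabular}
\end{center}
Per label, $P_i^+$ sends $8$ and $P_i^-$ sends $-8$, so Definition~\ref{def:gadget} is satisfied.
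In all cases,
\begin{equation}\label{eq:parity}
	\delta_i(w) = -y_1y_2y_3 = -\prod_{h=1}^3 b_h\, x_i(h,a_h).
\end{equation}

The pseudo-flow of a gadget has value $Q$, but its minimum cut is smaller.

\begin{lemma}\label{lem:mincut}
	For every checkpoint $\tau$, we have $\mincut(s,t,G_\tau) \le (3Q/4)^k$.
\end{lemma}

\begin{proof}
	We place the nodes from the outermost block inwards.
	If the terminals of a block are on the same side, the whole block goes there.
	Otherwise, each port goes with the terminal it is linked to, and each inner node goes with the majority of its ports.
	No link is cut.
	Six out of eight inner nodes are separated from exactly one of their ports and the others from none.
	A block with separated terminals thus contains exactly $3Q/4$ blocks of the next lower level with separated terminals.
\end{proof}

\subsection{Slowly Changing Trees Do Not See the Defect}

We first choose the signs so that the defects of different labels are almost orthogonal.
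Let $\beta := 1/(64r^4)$.

\begin{lemma}\label{lem:bias}
	The signs can be chosen such that, for every level $j$ and all $w,w' \in X_j$ with different labels,
	\begin{equation}\label{eq:bias}
		\Big| \frac1M \sum_{i \in [M]} \delta_i(w)\delta_i(w') \Big| \le \beta.
	\end{equation}
\end{lemma}

\begin{proof}
	Choose the signs of level $j$ independently and uniformly.
	As the labels differ, some sign occurs exactly once in the product $\delta_i(w)\delta_i(w')$, see~\eqref{eq:parity}.
	The $M$ products are hence independent uniform signs.
	By~\eqref{eq:hoeffding}, the pair violates~\eqref{eq:bias} with probability at most $2\exp(-\beta^2M/2) = 2\exp(-r/8192)$.
	There are at most $N^{2k} \le \exp(O(\log^2 r))$ pairs, so for large $r$ some choice is good for all of them.
\end{proof}

We fix such signs.
The next lemma is the only property of trees that this section needs.

\begin{lemma}\label{lem:parts}
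	Let $I$ be an interval of checkpoints, let $(T_\tau)_{\tau \in I}$ be trees on $V$ with $\Delta$ changes, and let $S_\tau$ be $r$-simple in $T_\tau$.
	Then $V$ has a partition into at most $1+\Delta+r|I|$ parts such that every $S_\tau$ is a union of parts.
\end{lemma}

\begin{proof}
	Fix a coloring that witnesses each $S_\tau$.
	From the first tree, remove every edge that is missing in some $T_\tau$ or bichromatic in some coloring.
	This removes at most $\Delta+r|I|$ edges.
	Each remaining component is monochromatic in all colorings, and we intersect the components with $V$.
\end{proof}

The partition may depend on the signs in any way, and its parts may mix nodes of different blocks.
This does no harm, because~\eqref{eq:bias} holds for all pairs.

\begin{lemma}\label{lem:smallleak}
	Let $(T_\tau)_{\tau \in [N^k]}$ be random trees on $V$ with at most $rU$ changes in expectation, and let $S_\tau$ be $r$-simple in $T_\tau$.
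	For an independent uniform checkpoint $\tau$,
	\begin{equation}
		\E\Big[ \sum_{j=1}^k |L_j(\tau,S_\tau)| \Big] \le \frac{1}{8r}.
	\end{equation}
\end{lemma}

\begin{proof}
	Fix a level $j$.
	For $w \in X_j$, let $\sigma_\tau(w) := Q^{k-j}\mu_\tau(g(w))\,\delta_{i_j(\tau)}(w) \in [-1,1]$, and write $\sigma_\tau(A) := \sum_{w \in A}\sigma_\tau(w)$.
	Since $|X_j| = Qn_j = 3^{k-j}Q^{k-j+1}$, we have
	\begin{equation}\label{eq:normalized}
		L_j(\tau,S) = 3^{k-j}\, \frac{\sigma_\tau(S \cap X_j)}{|X_j|}.
	\end{equation}

	Fix the outcome of the trees and sets as well as a phase $I$ of level $j$, and let $\E_I$ denote the average over $\tau \in I$.
	By Observation~\ref{obs:phase}, the multipliers of level $j$ are independent of $i_j(\tau)$.
	Lemma~\ref{lem:bias} therefore gives $|\E_I[\sigma_\tau(w)\sigma_\tau(w')]| \le \beta$ whenever $w$ and $w'$ have different labels.
	Each label has eight nodes, so every fixed $A \subseteq X_j$ satisfies $\E_I[\sigma_\tau(A)^2] \le 8|A|+\beta|A|^2$ and hence
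	\begin{equation}
		\E_I[|\sigma_\tau(A)|] \le \sqrt{8|A|}+\sqrt\beta\,|A|.
	\end{equation}
	Let $A_1,\dots,A_q$ be the parts from Lemma~\ref{lem:parts}, intersected with $X_j$.
	By the Cauchy--Schwarz inequality,
	\begin{equation}\label{eq:phasebound}
		\E_I\Big[ \frac{|\sigma_\tau(S_\tau \cap X_j)|}{|X_j|} \Big]
		\le \sum_{l=1}^q \frac{\E_I[|\sigma_\tau(A_l)|]}{|X_j|}
		\le \sqrt{\frac{8q}{|X_j|}}+\sqrt\beta.
	\end{equation}

	Now let the outcome and the phase be random.
	There are $N^k/(Mn_j)$ phases, so
	\begin{equation}
		\E[q] \le 1+rU\frac{Mn_j}{N^k}+rMn_j = 1+(24pk+1)\,rMn_j \le 26pr^2Mn_j.
	\end{equation}
	As $|X_j| = 8p^3n_j$, this yields $8\E[q]/|X_j| \le 26r^2M/p^2 = 26/r^5 \le \beta$.
	By~\eqref{eq:normalized}, \eqref{eq:phasebound}, and the concavity of the square root, $\E[|L_j(\tau,S_\tau)|] \le 2\sqrt\beta\cdot3^{k-j}$.
	The sum over all levels is at most $3^k\sqrt\beta \le r/(8r^2)$.
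\end{proof}

\subsection{The Lower Bound}

We combine the preceding lemmas with Lemma~\ref{lem:flow}.
Call an $s$-$t$-cut \emph{good} at checkpoint $\tau$ if its capacity in $G_\tau$ is less than $\frac12(\frac43)^k\mincut(s,t,G_\tau)$.

\begin{theorem}\label{thm:cuts}
	Let $(r,k)$ be admissible, and consider the above instance of size at most $U \le r^{35k}$.
	Let $(T_\tau)_{\tau \in [N^k]}$ be random trees on $V$ with at most $rU$ changes in expectation.
	Then the expected fraction of checkpoints $\tau$ at which some good cut is $r$-simple in $T_\tau$ is at most $1/(4r)$.
\end{theorem}

\begin{proof}
	Let $S_\tau$ be a good $r$-simple cut if there is one, and $S_\tau := \emptyset$ otherwise.
	By Lemma~\ref{lem:mincut}, a good cut has capacity less than $Q^k/2$.
	It thus cuts no link and fewer than $Q^k/2$ base edges, each of which has load at most $Q^{-k}$.
	By Lemma~\ref{lem:flow}, its leaks sum to more than $1/2$.
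	The claim follows from Lemma~\ref{lem:smallleak} and Markov's inequality.
\end{proof}

\begin{corollary}[Main Result]\label{cor:cuts}
	There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and $2 \le R \le n^{1/40}$, with $\kappa$ as in~\eqref{eq:kappa}.
	There is an instance of size at most $n$, with integer capacities of at most $n$ and two fixed nodes $s$ and $t$, on which every randomized offline algorithm of recourse $R$ for one of the following tasks has $\alpha \ge c\,2^{c\kappa}$.
	\begin{enumerate}
	\item\label{item:many}
		Maintain up to $R$ trees such that at each checkpoint, with probability at least $1/2$, one of them has an $R$-simple $s$-$t$-cut of capacity at most $\alpha\mincut(s,t,G_\tau)$.
	\item\label{item:expected}
		Maintain a tree and, at each checkpoint, name a side $S$ of one of its edges that is an $s$-$t$-cut with $\E[\capa(S,G_\tau)] \le \alpha\mincut(s,t,G_\tau)$.
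	\item\label{item:sparsifier}
		Maintain a tree that at each checkpoint, with probability at least $1/2$, is a tree cut sparsifier of quality $\alpha$.
	\end{enumerate}
\end{corollary}

\begin{proof}
	Choose $(r,k)$ by Observation~\ref{obs:parameters}.
	The capacities are $1$ and $Q^k \le U \le n$.
	For task~\ref{item:many}, apply Theorem~\ref{thm:cuts} to each tree.
	The expected fraction of checkpoints at which one of them has a good $R$-simple cut is at most $R/(4r) \le 1/4$.
	Hence $\alpha \ge \frac12(\frac43)^k$, where $k \ge \kappa/71$.
	By Markov's inequality, a solution to task~\ref{item:expected} solves task~\ref{item:many} with $2\alpha$ in place of $\alpha$.

	Regarding task~\ref{item:sparsifier}, suppose that $T$ satisfies~\eqref{eq:sparsifier} for $G=G_\tau$.
	Let $e$ be an edge of least capacity on the $s$-$t$-path in $T$, and let $S$ be its side containing $s$.
	The capacity of $e$ equals $\mincut(s,t,T)$, and removing $e$ separates $S$ from $V \setminus S$.
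	Therefore,
	\begin{equation}
		\capa(S,G) \le \mincut(S,V \setminus S,T) \le \mincut(s,t,T) \le \alpha\mincut(s,t,G),
	\end{equation}
	which reduces this task to task~\ref{item:many} as well.
\end{proof}

For $R \le 2^{\sqrt{\log n}}$, this gives $\alpha \in 2^{\Omega(\sqrt{\log n})}$.
Conversely, polylogarithmic $\alpha$ requires $\kappa \in O(\log\log n)$ or $R > n^{1/40}$, and thus $R \in n^{\Omega(1/\log\log n)}$.

\section{Metric Tree Embeddings}\label{sec:distances}

Friedrichs and Lenzen~\cite{fl} observe that approximate distances do not suffice for their tree construction, which needs the exact triangle inequality.
We turn this rigidity into a lower bound.
A tree of small stretch contains a random $s$-$t$-cut that rarely cuts any fixed edge, and we play this cut against a pseudo-flow that is much shorter than any $s$-$t$-path.

Fix admissible $(r,k)$ and set
\begin{equation}
	M := r^3, \qquad Q := r^6, \qquad N := 2Q(M+1), \qquad \lambda := 2.
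\end{equation}
Then $M$ divides $N$, and $U = 8kN^k \le r^{35k}$.
All edges, including links, have length $1$.

\subsection{The Selector Gadget}

The inner nodes are the pairs $(u,b) \in [Q] \times \{\pm1\}$.
There is a port $a_{i,b}$ for each $i \in [M]$ and $b \in \{\pm1\}$, and one further port, the \emph{hub.}
Each block has its own signs $x(u,i) \in \{\pm1\}$, which we choose in Lemma~\ref{lem:signs}.
The port $a_{i,b}$ is adjacent to $(u,\,b\,x(u,i))$ for all $u \in [Q]$.
The hub is adjacent to all inner nodes, which makes the gadget connected.

In setting $i$, we let $P_i^\pm := \{a_{i,\pm1}\}$.
The pseudo-flow is $b$ on the edges of $a_{i,b}$ and $0$ on all other edges.
This satisfies Definition~\ref{def:gadget}, and the defect is
\begin{equation}
	\delta_i(u,b) = b\,x(u,i).
\end{equation}
Intuitively, the pseudo-flow takes one step away from the source, disappears, and reappears one step before the sink.

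\begin{lemma}\label{lem:selector}
	At every checkpoint, $\dist(s,t,G_\tau) \ge 4^k$, the loads of all edges sum to at most $3\cdot2^k$, and $|L_j(\tau,S)| \le 2^{k-j}$ for all $j$ and $S$.
\end{lemma}

\begin{proof}
	The gadget is bipartite and the ports $a_{i,1}$ and $a_{i,-1}$ have no common neighbor, so their distance in the gadget is at least $4$.
	A block can be entered and left only through its terminals, and the first claim follows by induction.

	In each gadget, $|f_i|$ sums to $2Q$, so the absolute multipliers of level $j$ sum to $2^{k-j}$.
	The base edges thus have total load $2^k$ and the links of level $j$ have total load $2\cdot2^{k-j}$, which gives the second claim.
	The third holds because each gadget has $Q$ inner nodes of defect $1$ and $Q$ of defect $-1$.
\end{proof}

\subsection{Slowly Changing Trees Have Short Descriptions}

At any one checkpoint, almost all multipliers are now zero.
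There may be more parts than nodes that contribute to the leak, so Lemma~\ref{lem:parts} is too weak.
Instead, we use that all cuts of a phase together have a description that is much shorter than the list of signs.

\begin{lemma}\label{lem:count}
	Let $X$ be a finite set and $1 \le Z \le y$ be integers.
	Consider all sequences of $Z$ trees on $X$ with at most $y-Z$ changes, and all ways to select one side of one edge in each tree.
	At most $(4y)^{|X|+3y}$ different sequences of subsets of $X$ arise in this way.
\end{lemma}

\begin{proof}
	\emph{Mark} every edge that is selected at some time or belongs to some but not all of the trees.
	At most $y$ edges are marked.
	The unmarked edges belong to all trees, and they partition the nodes that occur in any tree into connected \emph{pieces.}
	Number the marked edges by elements of $[y]$ and the pieces incident to them by elements of $[2y]$.
	Every piece that meets $X$ gets a number, because the first tree is connected and contains a marked edge.
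	We record the following.
	\begin{enumerate}
	\item
		The piece of each node of $X$.
		There are at most $(2y)^{|X|}$ possibilities.
	\item
		For each marked edge, the pieces of its endpoints and whether it belongs to the first tree.
		After padding with absent edges, there are at most $(8y^2)^y$ possibilities.
	\item
		The chronological list of at most $y$ events.
		An event names a marked edge and says that it is inserted or deleted, that its first side is selected, or that its second side is selected.
		After padding with blanks, there are at most $(3y+1)^y$ possibilities.
	\end{enumerate}
	This determines each tree with its pieces contracted, together with the selected side, and hence the selected subsets of $X$.
	The product of the three bounds is at most $(4y)^{|X|+3y}$.
\end{proof}

Given a sequence of trees, we call a phase $I$ \emph{calm} if at most $32r^3|I|$ changes occur within it.

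\begin{lemma}\label{lem:signs}
	The signs can be chosen such that the following holds for every sequence of trees on $V$, every level $j$, and every calm phase $I$ of level $j$.
	If $S_\tau$ is a side of an edge of $T_\tau$ for each $\tau \in I$, then
	\begin{equation}\label{eq:calm}
		\frac{1}{|I|}\sum_{\tau \in I} L_j(\tau,S_\tau) \le \frac{2^{k-j}}{4r}.
	\end{equation}
\end{lemma}

\begin{proof}
	We choose the signs for $j=k,\dots,1$, in this order.
	When we reach level $j$, its blocks, their multipliers, and $X_j$ are fixed.
	Choose the signs $x_g(u,i)$ of its blocks $g$ independently and uniformly.
	By Observation~\ref{obs:phase}, it suffices to consider one phase $I$.

	Fix a sequence $(S_\tau \cap X_j)_{\tau \in I}$, and let $\varphi_{\tau,g}(u,b)$ indicate whether the node $(u,b)$ of $g$ is in $S_\tau$.
	The left-hand side of~\eqref{eq:calm} equals $\sum_{g,u,i} c(g,u,i)\,x_g(u,i)$, where
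	\begin{equation}
		c(g,u,i) := \frac{1}{Q|I|} \sum_{\tau \in I} \one[i_j(\tau)=i]\; \mu_\tau(g)\, \big(\varphi_{\tau,g}(u,1)-\varphi_{\tau,g}(u,-1)\big).
	\end{equation}
	A block that lies inside an edge of a hub always has multiplier $0$.
	There are $(2QM)^{k-j}$ other blocks of level $j$.
	Each of them has a non-zero multiplier, of absolute value $Q^{-(k-j)}$, for exactly one value of $(i_{j+1},\dots,i_k)$.
	Hence at most $B := QM(2QM)^{k-j}$ coefficients are non-zero.
	By Observation~\ref{obs:phase}, each has absolute value at most $(QM)^{-(k-j+1)} = 2^{k-j}/B$.

	Since $k \le M$, we have $B = QMn_j(1+1/M)^{-(k-j)} \ge r^9n_j/3$.
	By~\eqref{eq:hoeffding}, the fixed sequence violates~\eqref{eq:calm} with probability at most
	\begin{equation}
		\exp\big(-B/(32r^2)\big) \le \exp(-r^7n_j/96).
	\end{equation}
	Apply Lemma~\ref{lem:count} with $X=X_j$, $Z=|I|=r^3n_j$, and $y=33r^6n_j$.
	As $|X_j|=2r^6n_j$ and $\log y \in O(\log^2 r)$, the sequences that can arise in a calm phase form a set of size at most
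	\begin{equation}
		(4y)^{101r^6n_j} \le \exp\big(O(r^6n_j\log^2 r)\big).
	\end{equation}
	This set does not depend on the signs.
	For large $r$, the union bound leaves a choice of signs for which all of its members satisfy~\eqref{eq:calm}.
\end{proof}

\subsection{The Lower Bound}

We fix the signs from Lemma~\ref{lem:signs}.
The tree has to dominate only the distance between $s$ and $t$.

\begin{theorem}\label{thm:distances}
	Let $(r,k)$ be admissible, and consider the above unweighted instance of size at most $U \le r^{35k}$.
	Let $(T_\tau)_{\tau \in [N^k]}$ be random trees on $V$ with non-negative edge weights and at most $rU$ changes in expectation.
	Suppose that at every checkpoint, $\dist(s,t,T_\tau) \ge \dist(s,t,G_\tau)$ always holds and $\E[\dist(v,w,T_\tau)] \le \alpha$ for all edges $\{v,w\}$ of $G_\tau$.
	Then $\alpha \ge 2^k/6$.
\end{theorem}

\begin{proof}
	In each $T_\tau$, pick an edge of the $s$-$t$-path with probability proportional to its weight, and let $S_\tau$ be its side containing $s$.
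	An edge $\{v,w\}$ of $G_\tau$ is cut only if the picked edge lies on the $v$-$w$-path in $T_\tau$.
	Given $T_\tau$, this has probability at most $\dist(v,w,T_\tau)/4^k$ by Lemma~\ref{lem:selector}.
	Each edge is thus cut with probability at most $\alpha/4^k$.
	The loads are deterministic, so the expected total load of the cut edges is at most $3\alpha/2^k$.

	The expected number of changes is at most $rU \le 8r^2N^k$.
	For each level, the expected fraction of phases that are not calm is therefore at most $1/(4r)$.
	We bound the leak by Lemma~\ref{lem:signs} in calm phases and by Lemma~\ref{lem:selector} in the others.
	For a uniform checkpoint $\tau$, this gives $\E[L_j(\tau,S_\tau)] \le 2^{k-j}/(2r)$.
	Taking expectations in~\eqref{eq:flow}, we conclude that
	\begin{equation}
		1 \le \frac{3\alpha}{2^k}+\frac{2^k}{2r} \le \frac{3\alpha}{2^k}+\frac12. \qedhere
	\end{equation}
\end{proof}

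Observation~\ref{obs:parameters} translates this into a bound in terms of $n$ and $R$.

\begin{corollary}\label{cor:distances}
	There is a constant $c>0$ such that for all sufficiently large $n$ and $2 \le R \le n^{1/40}$, there is an unweighted instance of size at most $n$ on which every randomized offline algorithm that maintains a metric tree embedding with recourse $R$ has expected stretch at least $c\,2^{c\kappa}$.
\end{corollary}

\section{Insertions Only}\label{sec:insertions}

Whenever our schedule switches a level, it also switches all higher levels.
Deletions can hence be simulated by undoing the most recent insertions.
This standard argument needs an online algorithm and a bound for each single update.

\begin{corollary}
	The lower bounds on $\alpha$ in Corollaries~\ref{cor:cuts} and~\ref{cor:distances} also hold for online algorithms that solve the respective task on all insertion-only instances of size at most $n$, provided that every single insertion causes at most $R$ changes in expectation.
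\end{corollary}

\begin{proof}
	For each $\tau$, build $G_\tau$ by inserting the base edges and then the links of levels $1,\dots,k$, in a fixed order.
	Let $T_\tau$ be the resulting output, using the same random bits for all $\tau$.
	For $\tau \ge 1$, let $j$ be the smallest level such that $n_j$ divides $\tau$.
	The runs for $\tau-1$ and $\tau$ agree until the links of level $j$ are inserted.
	The trees $T_{\tau-1}$ and $T_\tau$ thus differ in at most $2R\lambda\sum_{l \ge j} n_l$ edges in expectation.
	Level $l$ contributes only if $n_l$ divides $\tau$, i.e., at most $N^l$ times.
	The expected number of changes is hence at most $2R\lambda kN^k \le rU$, so Theorems~\ref{thm:cuts} and~\ref{thm:distances} apply.
\end{proof}

\section{An Offline Upper Bound}\label{sec:upper}

We now show that task~\ref{item:expected} of Corollary~\ref{cor:cuts} does not admit a much stronger bound on the overhead.
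The algorithm is the known divide-and-conquer scheme over time with vertex sparsifiers, compare~\cite{cgh}; we only check that it yields an explicit tree.

We use the following result of Moitra~\cite{moitra}, see also~\cite{egk}.
There is a constant $C \ge 1$ such that for every capacitated graph $H$ and every set $K$ of at least two of its nodes, there is a random map $\pi\colon V(H) \to K$ that fixes each node of $K$ and satisfies, for all $A \subseteq K$,
\begin{equation}\label{eq:retraction}
	\E[\capa(\pi^{-1}(A),H)] \le C\log|K| \cdot \mincut(A,K \setminus A,H).
\end{equation}

\begin{theorem}\label{thm:upper}
	For every capacitated instance of size $n$, nodes $s \ne t$, and integer $k \ge 1$, there is a randomized offline algorithm of recourse $6k\lceil n^{1/k} \rceil$ whose tree, at all times, has an edge with a side $S$ that is an $s$-$t$-cut of the current graph $G$ and satisfies $\E[\capa(S,G)] \le (C\log n)^k\mincut(s,t,G)$.
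\end{theorem}

\begin{proof}
	Let $b := \lceil n^{1/k} \rceil$.
	For $1 \le j \le k$, split the sequence of at most $n$ graphs into consecutive \emph{windows} of level $j$ that consist of $b^{k-j}$ graphs each; the last one may be shorter.
	Let $K_j$ consist of $s$, $t$, and the endpoints of all edges that are updated within the current window of level $j$, and let $K_0 := V$.
	Then $K_0 \supseteq \dots \supseteq K_k = \{s,t\}$ and $|K_j| \le \min\{n,2b^{k-j}\}$.

	At the start of each window of level $j$, we sample a map $\pi_j\colon K_{j-1} \to K_j$, proceeding in increasing order of $j$.
	Let $G^{(j)}$ be the current graph contracted by $\pi_j \circ \dots \circ \pi_1$, with $G^{(0)} = G$.
	We obtain $\pi_j$ from~\eqref{eq:retraction}, where $H$ consists of those edges of $G^{(j-1)}$ that are not updated within the window.
	The tree consists of the edge $\{s,t\}$ and the edges $\{v,\pi_j(v)\}$ for $1 \le j \le k$ and $v \in K_{j-1} \setminus K_j$.
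	The number of changes due to level $j$ is at most
	\begin{equation}
		\big(n/b^{k-j}+1\big) \cdot 2\min\{n,2b^{k-j+1}\} \le 6bn.
	\end{equation}

	Fix a time and condition on $\pi_1,\dots,\pi_{j-1}$.
	Let $S^*$ be a minimum $s$-$t$-cut of $G^{(j-1)}$ and $A := S^* \cap K_j$.
	The edges outside $H$ have both endpoints in $K_j$, so $\pi_j^{-1}(A)$ and $S^*$ cut the same ones.
	Together with~\eqref{eq:retraction}, this yields
	\begin{equation}
		\E[\mincut(s,t,G^{(j)})] \le C\log n \cdot \mincut(s,t,G^{(j-1)}).
	\end{equation}
	The side of the tree edge $\{s,t\}$ that contains $s$ has capacity $\mincut(s,t,G^{(k)})$ in $G$, and the claim follows by induction.
\end{proof}

For $k = \lceil \sqrt{\log n/\log\log n}\, \rceil$, both the recourse and the approximation factor are $2^{O(\sqrt{\log n\log\log n})}$.

\section{Conclusion}

In this work, we show that explicitly maintained trees cannot follow the cuts of a capacitated graph, or the distances of an unweighted graph in the sense of expected stretch, at polylogarithmic overhead.
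The obstacle lies in the output itself, since it persists with unlimited computation and full knowledge of the future.
A near-linear-time flow algorithm along the lines of~\cite{bck} therefore has to exploit the structure of its own updates or to represent cuts in another way.

Both proofs follow the same recipe:
\begin{enumerate}
\item
	Find a gadget that is switched by few updates and has a pseudo-flow that beats every genuine flow by a constant factor.
\item
	Show that the defect is almost uncorrelated with every sequence of cuts that a slowly changing tree can produce.
\item
	Nest the gadget, and switch each level at a rate inversely proportional to its number of blocks.
\end{enumerate}
Our gadgets lose a constant factor per level, whereas Theorem~\ref{thm:upper} loses a logarithmic one.
We leave open which of the two is the truth for cuts, and whether online algorithms can maintain full tree cut sparsifiers of capacitated graphs with quality and update time $2^{\tilde O(\sqrt{\log n})}$.

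\begin{thebibliography}{99}
\small

\bibitem{bhk}
K.~Banihashem, M.~Hajiaghayi, D.~R. Kowalski, J.~Olkowski, and M.~Springer.
Dynamic metric embedding into $\ell_p$ space.
arXiv:2406.17210, 2024.

\bibitem{bck}
J.~van~den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, S.~Meierhans, M.~Probst Gutenberg, and S.~Sachdeva.
Almost-linear time algorithms for decremental graphs: Min-cost flow and more via duality.
arXiv:2407.10830, 2024.

\bibitem{cgh}
L.~Chen, G.~Goranci, M.~Henzinger, R.~Peng, and T.~Saranurak.
Fast dynamic cuts, distances and effective resistances via vertex sparsifiers.
In \emph{FOCS}, 2020.

\bibitem{ct}
Y.~Chen and Z.~Tan.
Cut-preserving vertex sparsifiers for planar and quasi-bipartite graphs.
Preprint, 2024.

\bibitem{cty}
Y.~Chen, Z.~Tan, and M.~Yang.
Lower bounds on flow sparsifiers with Steiner nodes.
arXiv:2602.12645, 2026.

\bibitem{ch}
C.~Coester and Y.~Huang.
Online monotone metric embeddings.
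arXiv:2604.27059, 2026.

\bibitem{egk}
M.~Englert, A.~Gupta, R.~Krauthgamer, H.~R\"acke, I.~Talgam-Cohen, and K.~Talwar.
Vertex sparsifiers: New results from old techniques.
\emph{SIAM J. Comput.}, 43(4), 2014.

\bibitem{frt}
J.~Fakcharoenphol, S.~Rao, and K.~Talwar.
A tight bound on approximating arbitrary metrics by tree metrics.
\emph{J. Comput. Syst. Sci.}, 69(3), 2004.

\bibitem{fgh}
S.~Forster, G.~Goranci, and M.~Henzinger.
Dynamic maintenance of low-stretch probabilistic tree embeddings with applications.
In \emph{SODA}, 2021. arXiv:2004.10319.

\bibitem{fs}
M.~L. Fredman and M.~E. Saks.
The cell probe complexity of dynamic data structures.
In \emph{STOC}, 1989.

\bibitem{fl}
S.~Friedrichs and C.~Lenzen.
Parallel metric tree embedding based on an algebraic view on Moore-Bellman-Ford.
\emph{J. ACM}, 65(6), 2018. arXiv:1509.09047.

\bibitem{ghk}
G.~Goranci, M.~Henzinger, P.~Kiss, A.~Momeni, and G.~Z\"ocklein.
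Dynamic hierarchical $j$-tree decomposition and its applications.
arXiv:2601.09139, 2026.

\bibitem{grst}
G.~Goranci, H.~R\"acke, T.~Saranurak, and Z.~Tan.
The expander hierarchy and its applications to dynamic graph algorithms.
In \emph{SODA}, 2021.

\bibitem{gnrs}
A.~Gupta, I.~Newman, Y.~Rabinovich, and A.~Sinclair.
Cuts, trees and $\ell_1$-embeddings of graphs.
\emph{Combinatorica}, 24(2), 2004.

\bibitem{kpr}
R.~Kyng, M.~Probst Gutenberg, and T.~Rieder.
Random-shift revisited: Tight approximations for tree embeddings and $\ell_1$-oblivious routings.
arXiv:2510.09124, 2025.

\bibitem{moitra}
A.~Moitra.
Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size.
In \emph{FOCS}, 2009.

\bibitem{nn}
J.~Naor and M.~Naor.
Small-bias probability spaces: Efficient constructions and applications.
\emph{SIAM J. Comput.}, 22(4), 1993.

\bibitem{peng}
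R.~Peng.
Approximate undirected maximum flows in $O(m\,\mathrm{polylog}(n))$ time.
In \emph{SODA}, 2016.

\bibitem{r02}
H.~R\"acke.
Minimizing congestion in general networks.
In \emph{FOCS}, 2002.

\bibitem{r08}
H.~R\"acke.
Optimal hierarchical decompositions for congestion minimization in networks.
In \emph{STOC}, 2008.

\bibitem{rst}
H.~R\"acke, C.~Shah, and H.~T\"aubig.
Computing cut-based hierarchical decompositions in almost linear time.
In \emph{SODA}, 2014.

\end{thebibliography}

\end{document}
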